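\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hV}{\hat{V}}
\newcommand{\dr}{\mathscr{D}_R}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sym}{\mathrm{Sym}^2}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Degree of nonholonomy of rolling in dimensions 2 and 3]{A sharp lower bound on the degree of nonholonomy for the rolling of $2$-dimensional against $3$-dimensional Riemannian manifolds}
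\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we ask how many Lie brackets are needed to generate the rolling, without spinning or slipping, of a connected oriented Riemannian surface against a connected oriented Riemannian $3$-manifold. The non-open orbits of this system were studied in \cite{MCKW}. The rolling distribution has rank two and the state space has dimension eight, so a dimension count allows the brackets of length at most four to span. We show that, whatever the metrics, they fail to do so at some state above every pair of contact points. We also show that no completely controllable pair is equiregular, and we list the equiregular pairs whose surface is compact. The bound is sharp: if both manifolds are compact, then for each metric on the surface there is a non-empty open set of metrics on the $3$-manifold for which the brackets of length at most five span everywhere and the growth vector is $(2,3,5,8)$ on an open dense set.
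\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is concerned with a Riemannian surface $(M,g)$ that rolls against a Riemannian $3$-manifold $(\hM,\hg)$. A state consists of two contact points $x\in M$, $\hx\in\hM$ and a linear isometry $A$ of $T_xM$ into $T_{\hx}\hM$. During the motion, $A$ has to be parallel (no spinning) and to send the velocity of $x$ to that of $\hx$ (no slipping). These constraints define a distribution $\dr$ of rank $2$ on the state space $Q$, which has dimension $8$. The model comes from \cite{CK,MKC}.

The usual way to prove that such a system is controllable is to show that the iterated Lie brackets of $\dr$ span $TQ$. The length of the brackets required, called the degree of nonholonomy, measures the size of this computation and also governs the cost of a small change of state. The best situation is the equiregular one, where the brackets of each length span a space whose dimension does not depend on the state.

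For manifolds of equal dimensions, that situation is common. Two surfaces whose curvatures never agree give the growth vector $(2,3,5)$ at all states (cf. \cite{AS,BH}). In any dimension, brackets of length three suffice wherever the difference of the curvature operators is invertible (cf. \cite{Grong}), and two space forms of different curvatures give a controllable equiregular system (cf. \cite{CGK}).

The dimensions $2$ and $3$ were considered by Mortada, Chitour, Kokkonen and Wehbe in \cite{MCKW}, which is the closest work to ours. They show that a non-open orbit has dimension $2$, $5$, $6$ or $7$. In their generic case, brackets of length at most three give five independent vector fields. They compute the next brackets, and deduce that a local orbit has dimension at least $6$ as soon as one of five explicit functions is non-zero \cite[Theorem 4.2 (iv)]{MCKW}. Now two vector fields have $2+1+2+3=8$ formally independent brackets of length at most four, and $8=\dim Q$. The strongest improvement one could hope for is therefore a class of pairs for which these eight brackets form a frame of $Q$, as the first five do for two surfaces of different curvatures.

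The present paper shows that there is no such pair, and finds what can be achieved instead. Above any two contact points, there is a state at which the brackets of length at most four do not span. Slower growth does not restore regularity either: a completely controllable pair is never equiregular and, if $M$ is compact, equiregularity forces $\hM$ to have constant curvature. In the other direction, given a compact Riemannian surface, every compact oriented $3$-manifold carries a non-empty open set of metrics for which length four suffices on an open dense set and length five suffices everywhere. The least possible degree of nonholonomy is thus exactly five.

The lower bound is topological. The idea of forcing a drop of the growth vector by topology goes back at least to \cite{KMS,KS}, where characteristic classes are used; see \cite{MA} for existence results in rank greater than two. Those classes do not apply here, since $TQ$ and $\dr$ are trivial above a small ball of $M\times\hM$. We compute instead a class in $\pi_1(\GL_6^+)=\mathbb{Z}_2$ in two ways, once by turning the surface over and once by spinning it in a well chosen plane, and the two results disagree. We leave open the size of the singular set, and the analogous problem for $\dim\hM\geq4$.

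Section \ref{sec:not} fixes the notations, and the brackets are computed in Section \ref{sec:frames}. The main result, Theorem \ref{th:main}, is stated in Section \ref{sec:main} after three preliminary lemmas. Its three items are proved in Sections \ref{sec:six}, \ref{sec:five} and \ref{sec:sharp}, respectively. An algebraic lemma is postponed to the Appendix.

\section{Notations}\label{sec:not}

Manifolds are smooth, connected and without boundary, and metrics need not be complete. For a distribution $\Delta$, we let $\Delta^j|_q$ be the span at $q$ of the brackets of length at most $j$ of its sections. The \emph{growth vector} at $q$ is the sequence $(\dim\Delta^j|_q)_{j\geq1}$, written until it reaches its final value. We call $\Delta$ \emph{equiregular} if the growth vector does not depend on $q$. In that case, by the Frobenius theorem, its final value is the dimension of every orbit. The \emph{degree of nonholonomy} is the least $j$ such that $\Delta^j|_q$ is the whole tangent space for all $q$, and it is infinite if there is no such $j$. \emph{Complete controllability} means that there is only one orbit.

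We identify $\R^2$ with the span of $e_1,e_2$ in $\R^3$, and we write components as superscripts. The rotations of angle $\theta$ about $e_3$ and $e_1$ are denoted by $\rho_\theta$ and $\tau_\theta$, respectively. The products $v\cdot v'$ and $v\times v'$ are extended $\C$-bilinearly to $\C^3$, and a non-zero vector $v$ is \emph{isotropic} if $v\cdot v=0$. For a symmetric matrix $P$, we write $P(v,v')=Pv\cdot v'$. The symmetric matrix $v\odot\lambda$ is defined by $(v\odot\lambda)v'=(\lambda\cdot v')v+(v\cdot v')\lambda$. A quadratic map on $\R^2$ is identified with its polarization, and with a linear map on $\Sym\R^2$.

Let $\cG$ be the space of real $6\times6$ matrices $N$ with $\det N\geq0$ and $\rank N\geq5$. Such a matrix can be written as $O\diag(s_i)O'$, where $O,O'\in\SO(6)$ and the $s_i$ are non-negative, at most one being zero. Its matrix of cofactors is $\cof N=O\diag(\prod_{j\neq i}s_j)O'$. Consequently,
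\begin{equation}\label{eq:cof}
N+t\cof N\in\GL_6^+\qquad\text{for all } N\in\cG,\ t>0.
\end{equation}
This deformation commutes with left and right multiplication by $\SO(6)$. It shows that the inclusion $\GL_6^+\subset\cG$ is a homotopy equivalence, so that $\pi_1(\cG)=\mathbb{Z}_2$.

\section{Rolling Motion on the Frame Bundles}\label{sec:frames}

\subsection{The State Space and its Lift}

From now on, $(M,g)$ and $(\hM,\hg)$ are oriented Riemannian manifolds of dimensions $2$ and $3$. We lift the problem to frame bundles, as is done for equal dimensions in \cite{BH,Grong}. Let $\cF=F(M)\times F(\hM)$ be the space of pairs of oriented orthonormal frames $f:\R^2\to T_xM$ and $\hf:\R^3\to T_{\hx}\hM$. Then $(f,\hf)\mapsto(x,\hx;\hf\circ f^{-1})$ is a circle bundle $\cF\to Q$. Tensors on $M$ and $\hM$ are read in these frames, and thus become functions on $\cF$.

We write $K$ for the Gaussian curvature of $M$, and
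\[
\cR=\tfrac12\,\mathrm{scal}_{\hg}\,I-\mathrm{Ric}_{\hg}
\]
for the curvature operator of $\hM$. If $Z$ is a unit vector, $\cR(Z,Z)$ is the sectional curvature of $Z^\perp$. For $a,v\in\R^3$, let $V(a)$ be the vector field on $F(\hM)$ that rotates the frame with angular velocity $a$, and let $H(v)$ be the horizontal lift of $\hf v$. The structure equations (cf. \cite[Chapter III]{KN}) read
\begin{equation}\label{eq:structure}
\begin{gathered}
{}[V(a),V(a')]=V(a\times a'),\qquad [V(a),H(v)]=H(a\times v),\\
[H(v),H(v')]=V(\cR(v\times v')).
\end{gathered}
\end{equation}
The corresponding fields on $F(M)$ satisfy $[H^M(e_1),H^M(e_2)]=KV^M$. The fibers of $\cF\to Q$ are tangent to $\Xi=V^M+V(e_3)$, and the preimage of $\dr$ is spanned by $\Xi$ and the fields
\[
X_u=H^M(u)+H(u),\qquad u\in\R^2.
\]

For a function $\varphi$ on $\cF$, we write $\varphi_u=X_u\varphi$ and $\varphi_{uu}=X_uX_u\varphi$. Thus $K_u$ and $K_{uu}$ are the differential and the Hessian of $K$, while $\cR_u$ and $\cR_{uu}$ are covariant derivatives of $\cR$. We also write $\cR_v=\hat\nabla_v\cR$ for any real or complex tangent vector $v$ of $\hM$.

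\subsection{Lie Brackets of Length at Most Four}

If $a,v$ are $\R^3$-valued functions on $\cF$, we abbreviate $V(a)+H(v)$ as $(a,v)$. By \eqref{eq:structure},
\begin{equation}\label{eq:ad}
[X_u,(a,v)]=\big(a_u+\cR(u\times v),\ v_u+u\times a\big).
\end{equation}
Define
\[
b=(\cR-K)e_3=p+\kappa e_3,\qquad p\in\R^2,\qquad \kappa=\sigma-K,\qquad\sigma=\cR(e_3,e_3).
\]
In the notations of \cite{MCKW}, $\sigma$ is $\hat\sigma_A$ and $p$ is $(\Pi_X,\Pi_Y)$ up to sign. We have $[X_{e_1},X_{e_2}]=K\Xi+B$, where $B$ and its successive brackets are
\begin{equation}\label{eq:BYW}
\begin{aligned}
B&=(b,0),\\
Y(u)=[X_u,B]&=(b_u,\ u\times b),\\
W(u)=[X_u,Y(u)]&=\big(b_{uu}+\cR(u\times(u\times b)),\ 2u\times b_u\big).
\end{aligned}
\end{equation}
Here $b_u=(\cR_u-K_u)e_3$ and $b_{uu}=(\cR_{uu}-K_{uu})e_3$.

From $[\Xi,X_u]=X_{e_3\times u}$ we get $[\Xi,B]=0$, and we see that bracketing with $\Xi$ produces no new directions. Since also $BK=0$, the Jacobi identity shows that $[X_{u'},Y(u)]$ is symmetric in $u',u$. It is therefore the polarization $W(u',u)$. Let $N=N(f,\hf)$ be the $6\times6$ matrix with columns
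\[
B,\quad Y(e_1),\quad Y(e_2),\quad W(e_1,e_1),\quad W(e_1,e_2),\quad W(e_2,e_2).
\]
As $\Xi,X_{e_1},X_{e_2}$ span a complement of $TF(\hM)$ in $T\cF$, we obtain
\begin{equation}\label{eq:dim}
\dim\dr^4|_q=2+\rank N(f,\hf)
\end{equation}
whenever $(f,\hf)$ lies above $q$. In the same way, $\dr^2$ corresponds to the first column of $N$, and $\dr^3$ to the first three.

\section{Growth of the Rolling Distribution}\label{sec:main}

\subsection{Preliminaries}

In this subsection, the point $(x,\hx)$ is fixed. Then $N$ depends on $f$ only through $K_u$ and $K_{uu}$, and $K_{uu}$ appears only in its third row. We also use \eqref{eq:BYW} to define $N$ when $f$ is negatively oriented.

\begin{lemma}\label{le:equiv}
If $O\in\SO(3)$ and $Oe_3=\pm e_3$, then, with the same sign and with $O'=O|_{\R^2}$,
\[
N(fO',\hf O)=\pm(O^{-1}\oplus O^{-1})\,N(f,\hf)\,(1\oplus O'\oplus\Sym O').
\]
In particular, if $\bar f=f\circ\diag(1,-1)$, then $N(\bar f,\hf\tau_\pi)=JN(f,\hf)J'$, where
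\[
J=\diag(1,-1,-1,1,-1,-1),\qquad J'=\diag(-1,-1,1,-1,1,-1).
\]
\end{lemma}

\begin{proof}
The change of frames replaces $\cR$ by $O^{-1}\cR O$, and it replaces $b$, $b_u$, $b_{uu}$ by $\pm O^{-1}b$, $\pm O^{-1}b_{Ou}$, $\pm O^{-1}b_{Ou\,Ou}$. One substitutes these in \eqref{eq:BYW} and uses that $O$ preserves the cross product.
\end{proof}

The next lemma reduces $N$ to a $3\times3$ matrix and isolates its dependence on $f$.

\begin{lemma}\label{le:red}
Where $\kappa\neq0$, set $w=p/\kappa$ and $\ell(u)=K_u/\kappa$. Then
\[
N=E\diag(I_3,\Phi)\,U,
\]
with continuous factors, where $E$ is invertible, $U$ is upper unitriangular and $\Phi=(T,S)$ is the quadratic map $\R^2\to\R^2\times\R$ given by
\begin{equation}\label{eq:TS}
\begin{aligned}
T(u)&=T^0(u)+\frac{2\ell(u)}{\kappa}(p_u-2\sigma_uw)+\Big(2\ell(u)^2+\frac{K_{uu}}{\kappa}\Big)w,\\
S(u)&=\frac1\kappa\det(u,p_u-\sigma_uw)+\ell(u)\det(u,w).
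\end{aligned}
\end{equation}
The quantities $T^0$, $\kappa$, $w$, $p_u$, $\sigma_u$ do not depend on $f$. If $p=0$, neither does $E$.
\end{lemma}

\begin{proof}
Put $n=b/\kappa=w+e_3$ and $B'=(n,0)$. By \eqref{eq:ad}, the successive brackets of $X_u$ with $B'$ are
\[
Y'(u)=(w_u,\ u\times n),\qquad W'(u)=\big(w_{uu}+\cR(u\times(u\times n)),\ 2\det(u,w_u)e_3\big).
\]
Moreover, $B=\kappa B'$, $Y=\kappa Y'+\kappa_uB'$ and $W=\kappa W'+2\kappa_uY'+\kappa_{uu}B'$. Let $E/\kappa$ be the matrix with columns $B'$, $Y'(e_1)$, $Y'(e_2)$, $(e_1,0)$, $(e_2,0)$, $(0,2e_3)$, whose determinant is $\pm2$. The factorization then holds with
\[
T(u)=w_{uu}+\mathrm{pr}\,\cR(u\times(u\times n)),\qquad S(u)=\det(u,w_u),
\]
where $\mathrm{pr}$ is the projection onto $\R^2$ along $n$. Differentiating $p=\kappa w$ twice gives
\[
w_u=\frac{p_u-\sigma_uw}{\kappa}+\ell(u)w,\qquad
\kappa w_{uu}=p_{uu}-2(\sigma_u-K_u)w_u-(\sigma_{uu}-K_{uu})w.
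\]
These identities yield \eqref{eq:TS} and the last assertion.
\end{proof}

The entries of $N$ are polynomial in $\hf\in\SO(3)$, so they extend to the \emph{complex frames} $\hf\in\SO(3,\C)$. The factorization of Lemma \ref{le:red} is an identity between rational functions whose denominators are powers of $\kappa$, and it remains valid. Since $\SO(3)$ is Zariski dense in $\SO(3,\C)$, an upper bound on $\rank N$ at all real frames also holds at all complex frames. Every complex tangent vector $Z$ with $Z\cdot Z=1$ is the third vector of a complex frame.

Assume now that $N$ has constant rank, equal to $5$ or $6$, at the real oriented frames above $(x,\hx)$. If $\det N<0$, we change the sign of the third row, which does not affect the two preceding lemmas. Then $N$ takes its values in $\cG$. We let $\varepsilon\in\mathbb{Z}_2$ be the class of the image under $N(f,\cdot)$ of a non-contractible loop of $\SO(3)$. By continuity, it does not depend on $f$.

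\begin{lemma}\label{le:parity}
Under this assumption, the following hold.
\begin{itemize}
\item[(a)] If, for some $(f,\hf)$, the loop $\theta\mapsto N(f\rho_\theta,\hf)$ is contractible in $\cG$, then $\varepsilon=1$.
\item[(b)] If, for some $(f,\hf)$, the loop $\theta\mapsto N(f,\hf\tau_\theta)$ is homotopic in $\cG$ to a loop $c$ with
\begin{equation}\label{eq:sym}
c(\theta+\pi)=Jc(\theta)J',
\end{equation}
then $\varepsilon=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Both $\theta\mapsto\hf\rho_\theta$ and $\theta\mapsto\hf\tau_\theta$, $\theta\in[0,2\pi]$, are non-contractible loops.

(a) By Lemma \ref{le:equiv},
\[
N(f,\hf\rho_\theta)=(\rho_{-\theta}\oplus\rho_{-\theta})\,N(f\rho_{-\theta},\hf)\,(1\oplus\rho_\theta\oplus\Sym\rho_\theta).
\]
The class of a product of loops is the sum of their classes. The first factor makes one full turn in each of two planes, and the second is contractible. The third makes $1+2$ full turns, because $\Sym\rho_\theta$ rotates the trace-free tensors by the angle $2\theta$. The total is odd.

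(b) By \eqref{eq:cof}, we may assume that $c$ lies in $\GL_6^+$. Lift $c$, $J$ and $J'$ to the two-sheeted universal covering group, whose kernel $\{\pm1\}$ is central. Each of $J,J'$ is a rotation by $\pi$ in two orthogonal planes, so that $\tilde J^2=\tilde J'^2=1$. We have $\tilde c(\theta+\pi)=\pm\tilde J\tilde c(\theta)\tilde J'$ with a constant sign. Applying this twice gives $\tilde c(2\pi)=\tilde c(0)$, and $c$ is contractible.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{th:main}
Let $(M,g)$ and $(\hM,\hg)$ be connected oriented Riemannian manifolds with $\dim M=2$ and $\dim\hM=3$.
\begin{itemize}
\item[(i)] Above every $(x,\hx)\in M\times\hM$, there is a state $q$ with $\dim\dr^4|_q\leq7$. In particular, the degree of nonholonomy of $\dr$ is at least $5$.

\item[(ii)] Suppose that $\dr$ is equiregular. Then it is not completely controllable, and one of the following holds:
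\begin{enumerate}
\item $\hM$ has constant curvature $c$, the function $K-c$ vanishes everywhere or nowhere, and the growth vector is $(2)$ or $(2,3,5)$ accordingly;
\item $K$ has no critical point, so that $M$ is not compact, and the growth vector is $(2,3,5,7)$.
\end{enumerate}
Conversely, the curvature conditions in \textup{(1)} imply equiregularity, and there exist equiregular pairs as in \textup{(2)}.

\item[(iii)] Suppose that $M$ and $\hM$ are compact, and fix $g$. There is a non-empty $C^5$-open set of metrics $\hg$ on $\hM$ for which
\begin{enumerate}
\item $\dr^5|_q=T_qQ$ for every $q\in Q$, so that $\dr$ is completely controllable and has degree of nonholonomy $5$;
\item the growth vector is $(2,3,5,8)$ on an open dense subset of $Q$.
\end{enumerate}
\end{itemize}
\end{theorem}

Item (i) is Proposition \ref{pr:six}. Item (ii) follows from Propositions \ref{pr:four}, \ref{pr:five} and \ref{pr:ellipsoid}, together with the opening paragraph of Section \ref{sec:five}. Item (iii) is deduced from Proposition \ref{pr:nil} in Subsection \ref{ss:compact}.

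The theorem determines the best possible exponent for the cost of a small motion. Let $d_R(q,q')$ be the infimum of the lengths of the curves traced on $M$ by the rolling motions from $q$ to $q'$, and let $d$ be any Riemannian distance on $Q$.

\begin{corollary}
If $\dr$ is bracket generating, then above every $(x,\hx)$ there is a state $q$ with
\[
\limsup_{q'\to q}\frac{d_R(q,q')}{d(q,q')^{1/5}}>0.
\]
For the pairs in Theorem \ref{th:main} \textup{(iii)}, there is a constant $C$ such that $d_R\leq Cd^{1/5}$ on $Q\times Q$.
\end{corollary}

\begin{proof}
We use two standard forms of the Ball-Box theorem for a bracket generating distribution (cf. \cite{Bellaiche,NSW}). First, if $\dr^4|_q\neq T_qQ$, some privileged coordinate $\varphi$ centered at $q$ has weight at least $5$, so that $|\varphi(q')|\leq Cd_R(q,q')^5$ near $q$. It suffices to let $q'$ tend to $q$ along the corresponding axis. Second, if the brackets of length at most $j$ span everywhere on a compact connected manifold, then $d_R\leq Cd^{1/j}$.
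\end{proof}

\section{Case $\rank N\equiv6$ above a Pair of Contact Points}\label{sec:six}

We first select the plane in which the surface will be spun.

\begin{lemma}\label{le:plane}
At every $\hx\in\hM$, there is a frame $\hf$ in which $p=0$ and $\det(e_1,p_{e_1})=0$.
\end{lemma}

\begin{proof}
In an oriented orthonormal eigenbasis of $\cR$, set
\[
a_1=\cR_{e_1}(e_2,e_3),\qquad a_2=\cR_{e_2}(e_3,e_1),\qquad a_3=\cR_{e_3}(e_1,e_2).
\]
Two of these three numbers have a non-negative product. After a cyclic permutation of the basis, we may assume that $a_1a_2\geq0$. We have $p=0$, and the quadratic form
\[
u\longmapsto\det(u,p_u)=\cR_u(e_3\times u,e_3)
\]
takes the values $a_1$ at $e_1$ and $-a_2$ at $e_2$. It thus vanishes at some unit vector of $\R^2$. Rotating the frame about $e_3$, we make this vector the first one.
\end{proof}

\begin{proposition}\label{pr:six}
For every $(x,\hx)\in M\times\hM$, the matrix $N$ is singular at some $(f,\hf)$ above $(x,\hx)$.
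\end{proposition}

\begin{proof}
Suppose that $N$ is invertible at all these frames, so that $\varepsilon$ is defined.

Take $\hf$ as in Lemma \ref{le:plane}. Since $B\neq0$ and $p=0$, we have $\kappa\neq0$. The unitriangular matrices form a contractible space. By Lemma \ref{le:red}, the loop $\theta\mapsto N(f\rho_\theta,\hf)$ is therefore contractible if the corresponding loop of invertible matrices $\Phi$ is. As $w=0$, Eq. \eqref{eq:TS} becomes
\begin{equation}\label{eq:TS0}
T(u)=T^0(u)+\frac{2\ell(u)}{\kappa}p_u,\qquad S(u)=\frac1\kappa\det(u,p_u),
\end{equation}
and only $\ell$ varies with $\theta$. The linear form $S$ on $\Sym\R^2$ is constant and non-zero, and it vanishes on $e_1\otimes e_1$. Choose a fixed basis $(e_1\otimes e_1,\omega,\omega')$ with $S(\omega)=0$ and $S(\omega')=1$. In this basis,
\[
\Phi=\begin{pmatrix}T(e_1)&T(\omega)&T(\omega')\\0&0&1\end{pmatrix}.
\]
The upper left $2\times2$ block is invertible, and its homotopy class is the winding number of its first column $T(e_1)$ in $\R^2\setminus\{0\}$. This column depends on $\theta$ only through the real number $\ell(e_1)$, so its winding number is zero. Lemma \ref{le:parity} (a) gives $\varepsilon=1$.

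Next, choose $f$ such that $K_{e_2}=0$. The linear form $K_u$ is then the same for $f$ and $\bar f$, so that $N(f,\cdot)$ and $N(\bar f,\cdot)$ differ only in the third row. Let $\tilde N$ be obtained from $N$ by replacing this row by the third row of $\cof N$. The new row depends only on the five others, whence $\tilde N(f,\cdot)=\tilde N(\bar f,\cdot)$. The segment from $N$ to $\tilde N$ lies in $\GL_6^+$, because the determinant is affine along it and $\det\tilde N$ is the squared norm of the new row. Finally, the map $N\mapsto\tilde N$ commutes with $N\mapsto JNJ'$. By Lemma \ref{le:equiv}, the loop $c(\theta)=\tilde N(f,\hf\tau_\theta)$ satisfies \eqref{eq:sym}. Lemma \ref{le:parity} (b) gives $\varepsilon=0$, a contradiction.
\end{proof}

\section{Case of an Equiregular Rolling Distribution}\label{sec:five}

Suppose first that $\hM$ has constant curvature $c$. Then $\Xi$, $X_{e_1}$, $X_{e_2}$, $V(e_3)$, $H(e_1)$, $H(e_2)$ span an involutive distribution, so that $\dim\dr^j\leq5$ for all $j$. As $b=(c-K)e_3$, the growth vector is $(2,3,5)$ where $K\neq c$, while $\dim\dr^2=2$ where $K=c$. This settles alternative (1) of Theorem \ref{th:main} (ii), in both directions.

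In Subsections \ref{ss:four} and \ref{ss:five}, we assume that \emph{$\dr$ is equiregular and $\hM$ does not have constant curvature}. By Schur's lemma, there is a non-empty open set $\hV\subset\hM$ on which $\cR$ is nowhere a multiple of $I$. After shrinking $\hV$, the number of distinct eigenvalues of $\cR$ is constant on it. The function $b$ does not vanish identically, hence it vanishes nowhere by equiregularity. In other words,
\[
P:=\cR-K\quad\text{is invertible at every }(x,\hx).
\]
By \eqref{eq:dim} and Proposition \ref{pr:six}, the rank of $N$ is constant and at most $5$.

Both subcases lead to an equation of the form
\begin{equation}\label{eq:star}
\cR_v=\alpha(v)I+\gamma(v)\cR+v\odot\lambda,\qquad v\in T_{\hx}\hM,
\end{equation}
where $\alpha,\gamma$ are covectors and $\lambda$ is a vector. On $\hV$, the linear map from $(\alpha,\gamma,\lambda)$ to the right hand side is injective. Indeed, if that side vanishes, evaluating it on $(v,Z)$, with $Z$ an eigenvector of $\cR$ and $v\perp Z$, gives $\lambda=0$, and then $\alpha=\gamma=0$. Hence $\alpha,\gamma,\lambda$ are smooth as soon as \eqref{eq:star} can be solved at each point of $\hV$.

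\subsection{Subcase $\rank N\leq4$}\label{ss:four}

\begin{lemma}\label{le:four}
If $\rank N\leq4$, then $K$ is constant and \eqref{eq:star} holds on $\hV$ with $\alpha=-K\gamma$.
\end{lemma}

\begin{proof}
Fix $(x,\hx)\in M\times\hV$. The complex cone $\{P(Z,Z)=0\}$ is irreducible and differs from the isotropic cone, so $Z\cdot Z\neq0$ on a dense subset of it. Normalize such a $Z$ and complete it to a complex frame with third vector $Z$. In this frame, $\kappa=0$ and $b=p=PZ\neq0$.

The second component of $Y(u)$ is $\det(u,p)e_3$, and that of $W(u)$ is $2\kappa_u\,u\times e_3$ modulo $e_3$. If the linear form $u\mapsto\kappa_u$ is non-zero, these components span $\C^3$. The rank condition then forces $B=(p,0)$ and $Y(p)=(b_p,0)$ to be proportional. Thus
\begin{equation}\label{eq:alt}
\kappa_u=0\ \text{ for all }u\in\C^2,\qquad\text{or}\qquad b_p\in\C p.
\end{equation}
In both cases $\kappa_p=0$, that is, $\sigma_p=K_p$. This is true for every $f$. Replacing $f$ by $f\rho_\pi$ changes the sign of $K_p$ but not that of $\sigma_p$, so $K_p=0$ for every $f$. Since $p\neq0$, it follows that $dK|_x=0$. As $x$ is arbitrary, $K$ is constant.

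We now know that $\cR_{PZ}(Z,Z)=0$ on the cone. Differentiating along a tangent vector $Z'$ of the cone, which means that $Z'\perp PZ$, we get
\[
\cR_{PZ'}(Z,Z)+2\cR_{PZ}(Z,Z')=0.
\]
The first term is $\kappa_u$ for $u=PZ'\in Z^\perp$, and the second is $2b_p\cdot Z'$. So the first alternative in \eqref{eq:alt} implies the second. By density, $\cR_{PZ}Z\in\C PZ$ on the whole cone, and Lemma \ref{le:app} (b) applies.
\end{proof}

\begin{proposition}\label{pr:four}
The subcase $\rank N\leq4$ does not occur.
\end{proposition}

\begin{proof}
By Lemma \ref{le:four}, $b_u=\gamma(u)b+\lambda^3u$, so that $Y(u)=\gamma(u)B+(\lambda^3u,u\times b)$. Set $\beta(u)=(\lambda^3)_u-\gamma(u)\lambda^3$. From \eqref{eq:ad} we obtain, modulo $B$, $Y(e_1)$ and $Y(e_2)$,
\begin{equation}\label{eq:Wmod}
W(u',u)\equiv\big(\beta(u')u+(u'\cdot b)\cR u-(u'\cdot u)\cR b,\ 0\big).
\end{equation}
Where $\kappa\neq0$, a vector $(a,0)$ lies in the span of $B,Y(e_1),Y(e_2)$ if and only if $a\in\R b$.

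At a frame with $p=0$, Eq. \eqref{eq:Wmod} reduces to $W(u',u)\equiv(\beta(u')u,0)$. Since $W$ is symmetric, $\beta=0$ at this frame and $\rank N=3$. Hence $\rank N=3$ everywhere.

Now take a frame above $\hV$ in which $\kappa\neq0$ and $p$ is a non-zero multiple of $e_1$. The choice $(u',u)=(e_2,e_1)$ in \eqref{eq:Wmod} gives $\beta(e_2)=0$, and then $(u',u)=(e_2,e_2)$ gives $\cR b\in\R b$. Thus $b$ is an eigenvector of $P$, and $e_3=P^{-1}b\in\R b$. This contradicts $p\neq0$.
\end{proof}

\subsection{Subcase $\rank N=5$}\label{ss:five}

Here the class $\varepsilon$ is defined above every $(x,\hx)$.

\begin{lemma}\label{le:nocrit}
If $\rank N=5$, then $K$ has no critical point and $\cR$ has three distinct eigenvalues on $\hV$.
\end{lemma}

\begin{proof}
Suppose that $dK|_x=0$. If $f$ diagonalizes the Hessian of $K$, then $N(f,\cdot)=N(\bar f,\cdot)$, and Lemmas \ref{le:equiv} and \ref{le:parity} (b) give $\varepsilon=0$. On the other hand, at a frame $\hf$ with $p=0$, the matrix $\Phi$ in \eqref{eq:TS0} does not depend on $f$. Lemma \ref{le:parity} (a) then gives $\varepsilon=1$, which is absurd.

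Suppose next that $\cR$ has two distinct eigenvalues on $\hV$. Locally, $\cR=\mu_0I+\mu_1\zeta\otimes\zeta$ with smooth functions $\mu_0,\mu_1$ and a smooth unit vector field $\zeta$. Choose $\hf$ with $\zeta=e_1$, and $f$ with $K_{e_2}=0$. Along the loop $\hf\tau_\theta$ we have $b=\kappa e_3\neq0$, so the Hessian of $K$ contributes $-K_{uu}B/\kappa$ to $W(u)$. Deforming this term to zero preserves the rank and produces a loop that satisfies \eqref{eq:sym}. Hence $\varepsilon=0$.

In the frame $\hf$ we also have $\cR_u(e_2,e_3)=0$, that is, $p_u=\beta(u)e_1$ for a linear form $\beta$. By \eqref{eq:TS0},
\[
T(u)=T^0(u)+\frac{2\ell(e_1)}{\kappa}u^1\beta(u)e_1-2\ell(e_2)S(u)e_1.
\]
Deforming the last term to zero is a row operation on $\Phi$, so it preserves the rank. When $f$ is rotated, the resulting matrix varies only through the real number $\ell(e_1)$, and thus describes a contractible loop. Hence $\varepsilon=1$, which is again absurd.
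\end{proof}

\begin{lemma}\label{le:five}
If $\rank N=5$, then \eqref{eq:star} holds on $\hV$.
\end{lemma}

\begin{proof}
Fix $(x,\hx)\in M\times\hV$. By Lemma \ref{le:app} (a), it is enough to show that
\begin{equation}\label{eq:quartic}
\cR_v(v,v\times\cR v)=0
\end{equation}
for all isotropic $v$. By continuity, we may discard finitely many isotropic lines.

Discard those with $\cR(v,v)=0$ and set $Z=v\times\cR v/(i\cR(v,v))$. Then $Z\cdot Z=1$ and $v\cdot Z=v\cdot\cR Z=0$. In a complex frame with third vector $Z$, we may rescale $v$ so that $v=(1,\pm i,0)$, and $v\cdot p=0$ means that
\[
p=(\cR-\sigma)Z=rv\qquad\text{for some }r\in\C.
\]
If $r=0$, then $v$ is orthogonal to one of the three eigenlines of $\cR$, and we discard these $v$. If $r\neq0$, then $\cof(\cR-\sigma)(v,v)=0$. Since the eigenvalues of $\cR$ are distinct, $\cof(\cR-s)$ is not a multiple of $I$ for any $s\in\C$. Consequently, \emph{each value of $\sigma$ is taken on only finitely many isotropic lines}. In particular, we may assume that $\kappa\neq0$.

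Let $\omega(u)=v\cdot u$. When $f$ is rotated by the angle $\theta$ in the appropriate direction,
\[
K_u=c_1e^{i\theta}\omega+\bar c_1e^{-i\theta}\bar\omega,\qquad
K_{uu}=c_2e^{2i\theta}\omega^2+c_0\omega\bar\omega+\bar c_2e^{-2i\theta}\bar\omega^2.
\]
Here $c_1\neq0$ by Lemma \ref{le:nocrit}, and $c_1,c_2$ depend on $v$ only through the sign $\pm$. By \eqref{eq:TS} with $w=rv/\kappa$, the quadratic forms $S$, $v\cdot T$ and $\bar v\cdot T$ are trigonometric polynomials in $\theta$ of degrees at most $1$, $1$ and $2$. Their coefficients of $e^{i\theta}$ are, respectively,
\[
\text{a multiple of }\omega^2,\qquad 2c_1\kappa^{-2}\omega(u)(v\cdot p_u),\qquad\text{a form divisible by }\omega.
\]
The coefficient of $e^{2i\theta}$ in $\bar v\cdot T$ is $2r\kappa^{-3}(2c_1^2+\kappa c_2)\omega^2$.

The determinant of the three forms vanishes for all $\theta$. Its coefficient of $e^{3i\theta}$ is a sum of three terms, with frequencies $(1,1,1)$, $(1,0,2)$ and $(0,1,2)$. The first is zero because three quadratic forms divisible by $\omega$ are dependent. The second is zero because it contains $\omega^2$ twice. In the basis $\bar\omega^2,\omega\bar\omega,\omega^2$, the third is triangular, and it is a non-zero multiple of
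\[
\det(v,p_v)\,(v\cdot p_v)\,(2c_1^2+\kappa c_2).
\]
After discarding at most two more values of $\sigma$, the last factor is non-zero. As $\det(v,p_v)=\mp i\,v\cdot p_v$, we conclude that $v\cdot p_v=\cR_v(v,Z)=0$, which is \eqref{eq:quartic}.
\end{proof}

\begin{proposition}\label{pr:five}
If $\rank N=5$, then $K$ has no critical point and the growth vector is $(2,3,5,7)$.
\end{proposition}

\begin{proof}
At a frame with $\kappa\neq0$, the growth vector begins with $2,3,5,7$. In view of Lemma \ref{le:nocrit} and of equiregularity, it remains to find one state where $\dr$ is not bracket generating. Above $M\times\hV$, consider the $1$-form
\[
\vartheta=d\sigma-\alpha-\sigma\gamma
\]
on $\cF$, with $\alpha,\gamma$ given by Lemma \ref{le:five}. We have $\vartheta(\Xi)=0$, and $\vartheta(X_u)=0$ by \eqref{eq:star}. Also $\vartheta(B)=2\cR e_3\cdot(b\times e_3)=0$. It follows that $d\vartheta(X_{e_1},X_{e_2})=0$. Now
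\[
d\vartheta=\gamma\wedge\vartheta-(d\alpha+\alpha\wedge\gamma)-\sigma\,d\gamma.
\]
If $\xi_1,\xi_2$ are the vector fields on $\hV$ that are Hodge dual to $d\alpha+\alpha\wedge\gamma$ and $d\gamma$, we obtain
\[
(Z\cdot Z)(\xi_1\cdot Z)+\cR(Z,Z)(\xi_2\cdot Z)=0
\]
for all unit vectors $Z$, and hence for all $Z$. The polynomial $Z\cdot Z$ is irreducible and does not divide $\cR(Z,Z)$. Thus $\xi_2=0$, and then $\xi_1=0$. So $d\vartheta=\gamma\wedge\vartheta$, and $\vartheta$ annihilates all the iterated brackets of $\Xi,X_{e_1},X_{e_2}$. Finally, $\vartheta(V(a))=2p\cdot(a\times e_3)$, so $\vartheta\neq0$ wherever $p\neq0$.
\end{proof}

\subsection{Existence of Pairs in the Subcase $\rank N=5$}

The tensor $L$ in the next proof is known from the geodesic equivalence of the ellipsoid (cf. \cite{MT,Tab}).

\begin{proposition}\label{pr:ellipsoid}
There are a Riemannian disc $M$ and an open subset $\hM$ of an ellipsoid in $\R^4$ for which the growth vector is $(2,3,5,7)$ at every state.
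\end{proposition}

\begin{proof}
Consider the ellipsoid $\{y\cdot Cy=1\}$, where $C$ is diagonal with four distinct positive entries, near a point $\hx$ none of whose coordinates vanishes. The symmetric matrix $L=C^{-1}-y\otimes y$ annihilates the normal vector $Cy$, and $LCv=v$ for every tangent vector $v$. So $L$ is a tangent tensor proportional to the inverse of the shape operator, and the Gauss equation gives $\cR=\phi L$ with $\phi>0$. Moreover, $\hat\nabla_vL=-v\odot y^\top$, where $y^\top$ is the tangential part of $y$. Thus \eqref{eq:star} holds with $\alpha=0$, $\gamma=d\log\phi$ and $\lambda=-\phi y^\top$. An eigenvector of $L$ orthogonal to $y$ would be an eigenvector of $C$, and none of those is orthogonal to $y$. Hence $\lambda^3\neq0$ wherever $p=0$.

The function $L(e_3,e_3)$ is annihilated by $\Xi$ and the $X_u$. Its differential never vanishes: it is non-zero on some $V(a)$ if $p\neq0$, and on $H(e_3)$ if $p=0$. Therefore $\dim\dr^j\leq7$ for all $j$, whatever the surface $M$.

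The $2$-jet of the curvature of a surface at a point $x$ can be prescribed freely. We take $K(x)=-1$, so that $\kappa>0$, and $K_{uu}=t\,u\cdot u$. Since $p_u=\gamma(u)p+\lambda^3u$, Eq. \eqref{eq:TS} gives
\[
S(u)=\Big(\gamma(u)+\frac{K_u-\sigma_u}{\kappa}\Big)\det(u,w),\qquad
T(u)=T^0(u)+\frac{2\lambda^3K_u}{\kappa^2}u\ \text{ if }w=0.
\]
Let $v=(1,i)$. The real and imaginary parts of $\Phi(v)$ lie in the image of $\Phi$ and do not depend on $t$. Fix $dK|_x$ so large that, at all frames above $(x,\hx)$, one has $S(v)\neq0$ if $w\neq0$, while the real and imaginary parts of $T(v)$ are independent if $w=0$.

Then $\rank\Phi\geq2$ on an open neighborhood of $\{w=0\}$ that does not depend on $t$. On its compact complement, $\Phi(e_1)/t$ converges uniformly to $(w/\kappa,0)$ as $t\to\infty$. Because $S(v)\neq0$, this non-zero vector is independent of the real or of the imaginary part of $\Phi(v)$. For large $t$, we thus have $\rank\Phi\geq2$ and $\kappa\neq0$ at all frames above $(x,\hx)$. The same is true above small neighborhoods $M$ of $x$ and $\hM$ of $\hx$, and the result follows.
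\end{proof}

\section{Pairs whose Degree of Nonholonomy is Five}\label{sec:sharp}

\subsection{The Plane against the Heisenberg Group}

Let $\mathrm{Nil}$ be the Heisenberg group with an oriented orthonormal left-invariant frame $E_1,E_2,\zeta$, where $[E_1,E_2]=2\zeta$ and $\zeta$ is central. The Koszul formula gives
\[
\hat\nabla_v\zeta=v\times\zeta,\qquad\cR=I-4\zeta\otimes\zeta.
\]
Reading $\zeta$ in the frame $\hf$, we set $z=\zeta\cdot e_3$. This is a function on $Q$.

\begin{proposition}\label{pr:nil}
For the Euclidean plane rolling against $\mathrm{Nil}$, one has $\dr^5=TQ$ everywhere. The growth vector is $(2,3,5,8)$ exactly where
\[
\delta:=36z^2(1-z^2)(1-17z^2+4z^4)
\]
does not vanish.
\end{proposition}

\begin{proof}
Here $K=0$, $b=e_3-4z\zeta$ and $\kappa=1-4z^2$. For $u\in\R^2$, write $u^*=e_3\times u$, so that $z_u=\zeta\cdot u^*$. Since $\cR_uv=u\times\cR v-\cR(u\times v)$ for all $v$, we have
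\begin{equation}\label{eq:nilb}
b_u-u\times b=\cR u^*.
\end{equation}
It follows that $B,Y(e_1),Y(e_2)$ are everywhere independent, and that they span the kernel of
\[
\Lambda(a,v)=v-\big(\cR^{-1}(a-v)\times e_3\big)\times b.
\]
Note that $\Lambda(v,v)=v$. Write $W(u)=(a,v)$. Differentiating \eqref{eq:nilb} along $X_u$, we find
\begin{align*}
a-v&=-|u|^2b+(\cR-I)(u\times(u\times b))=-|u|^2b+4z\big(4(\zeta\cdot u)^2-3|u|^2\big)\zeta,\\
v&=2u\times b_u=-8(z_u^2-z^2|u|^2)e_3+16zz_uu^*.
\end{align*}
We also have $\cR^{-1}b=e_3$, $\cR^{-1}\zeta=-\zeta/3$ and $(\zeta\times e_3)\times b=-3ze_3-\kappa\zeta$. Hence $\Psi:=-\frac34\Lambda W$ is given by
\begin{equation}\label{eq:Psi}
\Psi(u)=6(z_u^2-z^2|u|^2)e_3-12zz_uu^*+z\big(4(\zeta\cdot u)^2-3|u|^2\big)(3ze_3+\kappa\zeta).
\end{equation}
Let $s=\sqrt{1-z^2}$. Rotating the frames about $e_3$ does not change $\det\Psi$, and we can arrange that $\zeta=(s,0,z)$. The matrix with columns $\Psi(e_1,e_1)$, $\Psi(e_1,e_2)$, $\Psi(e_2,e_2)$ is then
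\begin{equation}\label{eq:Psimat}
\begin{pmatrix}
sz\kappa^2&0&-3sz(4+\kappa)\\
0&6sz&0\\
z^2(4s^2\kappa-6)&0&6(s^2-z^2-2s^2z^2)
\end{pmatrix}.
\end{equation}
Its determinant is $\delta$, which proves the second assertion.

To treat the zeros of $\delta$, let $\eta$ be a combination of the columns of $\Psi$ with smooth coefficients, and suppose that $\eta$ vanishes at some point. The vector field $(\eta,\eta)$ is a combination of the columns of $N$ with smooth coefficients. By \eqref{eq:ad}, its bracket with $X_u$ equals $(\eta_u,\eta_u)$ at that point. It is therefore enough to show that the image of $\Psi$, together with such derivatives $\eta_u$, spans $\R^3$. There are three cases.

\emph{Case $1-17z^2+4z^4=0$.} The roots of this polynomial are simple and $sz\neq0$, so $\delta_u\neq0$ for some $u$. By the formula for the derivative of a determinant, $\Psi$ has rank $2$ and, if the constant tensor $\omega$ spans its kernel at the point, $\Psi_u\omega$ is not in its image. We take $\eta=\Psi\omega$.

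\emph{Case $z=0$.} Let $u_0=(\zeta-ze_3)/s$, a smooth $\R^2$-valued function near the point. By \eqref{eq:Psimat},
\[
\Psi(u_0,u_0)=zu_0+O(z^2),\qquad\Psi(u_0,u_0^*)=6zu_0^*+O(z^2),\qquad\Psi(u_0^*,u_0^*)=6e_3+O(z).
\]
Since $z_u\neq0$ for some $u$, the derivatives of the first two give $u_0$ and $u_0^*$. The third gives $e_3$.

\emph{Case $z=\pm1$.} At the point, $\Psi(u)=-6|u|^2e_3$. Near it, \eqref{eq:Psi} gives
\[
\Psi(e_1,e_2)=6z\big((\zeta\cdot e_2)e_1+(\zeta\cdot e_1)e_2\big)+O(s^2).
\]
As $\zeta_u=-zu^*$ at the point, the derivatives of $\Psi(e_1,e_2)$ span $\R^2$.
\end{proof}

\subsection{Compact Manifolds}\label{ss:compact}

We transfer this example by the standard approximation of a contact manifold by the Heisenberg group.

\begin{proof}[Proof of Theorem \ref{th:main} \textup{(iii)}]
By \eqref{eq:ad}, the components of $B$, $Y$, $W$ and $[X_u,W]$ are universal polynomials in the components of $\nabla^jK$ and $\hat\nabla^j\cR$, $j\leq3$. Consider the following two conditions on these tensors at a point $(x,\hx)$: the above vectors span $\R^6$ at every pair of frames, and $\det N\neq0$ at some pair of frames. Both are open conditions, since the frames above $(x,\hx)$ form a compact set. Both hold for the plane and $\mathrm{Nil}$, by Proposition \ref{pr:nil}.

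Suppose that they hold at all $(x,\hx)$. Then (1) follows from the Chow--Rashevskii theorem and item (i). Moreover, $\det N$ is a non-zero analytic function on each fiber of $\cF\to M\times\hM$, which gives (2). By compactness, the two conditions persist under $C^5$-small changes of $\hg$. It thus remains to find one metric $\hg$ satisfying them.

By Martinet's theorem \cite{Martinet}, every compact orientable $3$-manifold carries a contact form. Let $\chi$ be one on $\hM$, with Reeb field $\xi$. Choose a metric $h$ on $\ker\chi$ whose area element is $\frac12|d\chi|$, and extend it by $h(\xi,\cdot)=0$. Locally, $\ker\chi$ has an $h$-orthonormal frame $E_1,E_2$ with
\[
[E_1,E_2]-2\xi\in\ker\chi,\qquad[\xi,E_j]\in\ker\chi.
\]
As $\dr$ does not depend on the orientations, we may orient $\hM$ by $E_1,E_2,\xi$. The frame $E_1/t$, $E_2/t$, $\xi/t^2$ is orthonormal for $t^2h+t^4\chi^2$. As $t\to\infty$, its structure functions tend to the structure constants of $\mathrm{Nil}$, and all their derivatives along the frame tend to zero. Using a finite cover, we see that the components of $\hat\nabla^j\cR$, $j\leq3$, tend uniformly to those of $\mathrm{Nil}$. For the metric $t^2g$, the components of $\nabla^jK$ tend uniformly to zero.

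The pair $(t^2g,\ t^2h+t^4\chi^2)$ therefore satisfies the two conditions everywhere for large $t$. Multiplying both metrics by the same constant changes neither $Q$ nor $\dr$, so $\hg=h+t^2\chi^2$ is as required.
\end{proof}

\section{Appendix}

The following lemma is pointwise. Its item (b) is close to the characterization of Weyl structures by their light cones in \cite{MS}.

\begin{lemma}\label{le:app}
Let $\cR$ be a real symmetric $3\times3$ matrix, and let $v\mapsto\cR_v$ be a linear map from $\R^3$ to such matrices, extended $\C$-linearly.
\begin{itemize}
\item[(a)] If $\cR$ has three distinct eigenvalues and \eqref{eq:quartic} holds for all isotropic $v$, then \eqref{eq:star} holds for some real $\alpha,\gamma,\lambda$.
\item[(b)] If $K\in\R$, if $P=\cR-K$ is invertible, and if $\cR_{Pv}v\in\C Pv$ whenever $P(v,v)=0$, then \eqref{eq:star} holds for some real $\gamma,\lambda$ and $\alpha=-K\gamma$.
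\end{itemize}
\end{lemma}

\begin{proof}
Set $G=I$ in (a) and $G=P$ in (b), and let $\mathcal C=\{v\in\C^3\setminus\{0\}\mid G(v,v)=0\}$. A quadratic form vanishing on $\mathcal C$ is a multiple of $G$. Also, a holomorphic function on $\mathcal C$ that is homogeneous of degree one is the restriction of a linear form. Indeed, in suitable linear coordinates $\mathcal C$ is the image of $(s,t)\mapsto(s^2,st,t^2)$. The pullback of the function is holomorphic and homogeneous of degree two on $\C^2\setminus\{0\}$, hence a quadratic form by Hartogs' theorem.

In (a), no isotropic vector is an eigenvector of $\cR$, so $v$ and $\cR v$ are independent on $\mathcal C$. By \eqref{eq:quartic}, $\cR_vv$ lies in their span, and the two facts above give
\[
\cR_vv=\alpha'(v)v+\gamma(v)\cR v+(v\cdot v)\lambda,\qquad v\in\C^3,
\]
with linear forms $\alpha',\gamma$ and a vector $\lambda$. We set $\alpha(v)=\alpha'(v)-\lambda\cdot v$. In (b), they give in the same way
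\[
\cR_{Pv}v=\gamma'(v)Pv+P(v,v)\lambda,\qquad v\in\C^3,
\]
and we set $\gamma(Pv)=\gamma'(v)-\lambda\cdot v$ and $\alpha=-K\gamma$.

In both cases, the difference $D_v$ of the two sides of \eqref{eq:star} satisfies $D_{Gv}v=0$ for all $v$. The trilinear form $D_{Gv}(v',v'')$ is then skew in $v,v'$ and symmetric in $v',v''$, so it vanishes. This proves \eqref{eq:star} with complex $\alpha,\gamma,\lambda$, and it remains to take real parts.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
A.~A. Agrachev and Y.~L. Sachkov.
\newblock {\em Control theory from the geometric viewpoint}.
\newblock Springer-Verlag, Berlin, 2004.

\bibitem{Bellaiche}
A.~Bella\"iche.
\newblock The tangent space in sub-Riemannian geometry.
\newblock In {\em Sub-Riemannian geometry}, volume 144 of {\em Progr. Math.}, pages 1--78. Birkh\"auser, 1996.

\bibitem{BH}
R.~L. Bryant and L.~Hsu.
\newblock Rigidity of integral curves of rank 2 distributions.
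\newblock {\em Invent. Math.}, 114(2):435--461, 1993.

\bibitem{CGK}
Y.~Chitour, M.~Godoy~Molina, and P.~Kokkonen.
\newblock Symmetries of the rolling model.
\newblock {\em Math. Z.}, 281:783--805, 2015.

\bibitem{CK}
Y.~Chitour and P.~Kokkonen.
\newblock Rolling manifolds: Intrinsic formulation and controllability.
\newblock arXiv:1011.2925.

\bibitem{Grong}
E.~Grong.
\newblock Controllability of rolling without twisting or slipping in higher dimensions.
\newblock {\em SIAM J. Control Optim.}, 50(4):2462--2485, 2012.

\bibitem{KMS}
M.~Kazarian, R.~Montgomery, and B.~Shapiro.
\newblock Characteristic classes for the degenerations of two-plane fields in four dimensions.
\newblock {\em Pacific J. Math.}, 179(2):355--370, 1997.

\bibitem{KS}
M.~Kazarian and B.~Shapiro.
\newblock A Giambelli-type formula for subbundles of the tangent bundle.
\newblock {\em Pacific J. Math.}, 230(1):233--255, 2007.

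\bibitem{KN}
S.~Kobayashi and K.~Nomizu.
\newblock {\em Foundations of differential geometry. Vol. I}.
\newblock Interscience, New York, 1963.

\bibitem{Martinet}
J.~Martinet.
\newblock Formes de contact sur les vari\'et\'es de dimension 3.
\newblock In {\em Proceedings of Liverpool Singularities Symposium II}, volume 209 of {\em Lecture Notes in Math.}, pages 142--163. Springer, 1971.

\bibitem{MA}
J.~Mart\'inez-Aguinaga.
\newblock Existence and classification of maximal growth distributions.
\newblock arXiv:2308.10762.

\bibitem{MS}
V.~S. Matveev and E.~Scholz.
\newblock Light cone and Weyl compatibility of conformal and projective structures.
\newblock {\em Gen. Relativity Gravitation}, 52:66, 2020.

\bibitem{MT}
V.~S. Matveev and P.~Topalov.
\newblock Trajectory equivalence and corresponding integrals.
\newblock {\em Regul. Chaotic Dyn.}, 3(2):30--45, 1998.

\bibitem{MCKW}
A.~Mortada, Y.~Chitour, P.~Kokkonen, and A.~Wehbe.
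\newblock Controllability results for the rolling of $2$-dimensional against $3$-dimensional Riemannian manifolds.
\newblock arXiv:2002.09744.

\bibitem{MKC}
A.~Mortada, P.~Kokkonen, and Y.~Chitour.
\newblock Rolling manifolds of different dimensions.
\newblock {\em Acta Appl. Math.}, 139:105--131, 2015.

\bibitem{NSW}
A.~Nagel, E.~M. Stein, and S.~Wainger.
\newblock Balls and metrics defined by vector fields I: Basic properties.
\newblock {\em Acta Math.}, 155:103--147, 1985.

\bibitem{Tab}
S.~Tabachnikov.
\newblock Projectively equivalent metrics, exact transverse line fields and the geodesic flow on the ellipsoid.
\newblock {\em Comment. Math. Helv.}, 74(2):306--321, 1999.

\end{thebibliography}

\end{document}
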